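\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\ts}{\theta_\star}
\newcommand{\Os}{\mathcal O_\star}
\newcommand{\hg}{\hat g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Global Orbit Recovery by Expectation-Maximization\\ at Every Noise Level}}
\author{Claude}
\date{Autonomous unpublished manuscript}

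\begin{document}

\maketitle

\begin{abstract}
In orbit recovery, a signal is observed through unknown random transformations and Gaussian noise. The standard estimator maximizes a nonconcave likelihood by expectation-maximization (EM). Beyond sign flips, global guarantees for this likelihood have required the noise to be very small or very large. We remove that restriction for three families of models: every compact group action whose orbits are determined by the second moment, which includes orthogonal Procrustes alignment in all dimensions; discrete planar rotations of any order; and unlabeled bags with a known number of signal items. For every signal and every noise level, each critical point of the population likelihood is a global maximizer or a strict saddle. Population, sample and online EM therefore recover the orbit from almost every initialization. The main step shows that the Procrustes log-likelihood is concave in the Gram matrix of the signal. For full-rank signals and large samples, it follows that the exact maximum likelihood estimator solves a convex program. The condition on the second moment cannot be relaxed to the third.
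\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

Many learning problems present the same object repeatedly, each time after an unknown transformation. Molecules appear in random orientations, landmark configurations are recorded in arbitrary frames, and the items of a bag arrive in no particular order. When the noise prevents aligning the observations one by one, the usual remedy is to integrate the transformations out and maximize the resulting likelihood by EM \cite{dlr}. This is the basis of widely used reconstruction methods in electron microscopy \cite{sigworth,scheres}.

The likelihood is that of a Gaussian mixture with one component for each transformation, and it is not concave. Existing analyses of its landscape are perturbative. At low noise the components separate, and at high noise the likelihood reduces to a sequence of moment-matching problems. Neither approximation applies when signal and noise are of comparable size. This leaves a basic question open:

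\begin{quote}
For which transformation groups does EM find the signal from a random starting point, whatever the noise level?
\end{quote}

The closest work is by Fan, Sun, Wang and Wu \cite{fsww}. For finite groups and generic signals they exclude spurious local maxima at low noise. At high noise they exclude them for discrete planar rotations and for the symmetric group, and exhibit them for cyclic shifts. Fan, Lederman, Sun, Wang and Xu \cite{flswx} extend the high-noise analysis to continuous groups. To our knowledge, an answer at all noise levels was available only for sign flips, that is, for the symmetric mixture of two Gaussians \cite{xhm,dtz}.

We study observations
\begin{align}\label{eq:model}
Y=g\ts+\sigma Z,
\end{align}
where
\begin{itemize}
\item $\ts$ is the unknown signal;
\item $g$ is an unobserved random isometry with a known law;
\item $Z$ is an independent standard Gaussian vector, and $\sigma>0$ is known.
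\end{itemize}

Our central example is the Procrustes model. Here $\ts$ is an $m\times k$ matrix, viewed as $k$ points in $\R^m$, and $g$ is a uniform orthogonal matrix. The likelihood of a candidate $\theta$ depends only on its Gram matrix
\begin{align}
\Omega=\theta^\top\theta .
\end{align}
We prove that the log-likelihood of each observation is concave in $\Omega$. When $k>m$, the constraint $\operatorname{rank}\Omega\le m$ could still create local maxima. We rule them out by observing that, on the row space of the candidate, the data follow a smaller Procrustes model with no rank constraint.

Our contributions are the following.

\begin{enumerate}
\item \textbf{A landscape theorem for second-moment actions.}

If the second moment determines every orbit, the population likelihood has no spurious local maxima, for any signal and any noise level. In the Procrustes model we list all critical points. The statement becomes false if third moments are allowed.

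\item \textbf{Planar rotations and unlabeled bags.}

We obtain the same conclusion for rotations by multiples of $2\pi/K$, for every $K\ge3$ and any number of planar points. For this group it closes the gap between the two regimes of \cite{fsww}. For bags with a known number of signal items, the signal is the only critical point.

\item \textbf{Global convergence of EM.}

In all these models, the population and online EM iterates satisfy
\begin{align}
\lim_{t\to\infty}\dist(\theta_t,\Os)=0\qquad\text{a.s.}
\end{align}
from almost every starting point, where $\Os$ is the set of signals equivalent to $\ts$. EM on a fixed sample is consistent from the same starting points as population EM.

\item \textbf{Maximum likelihood as a convex program.}

In the Procrustes model with a full-rank signal, dropping the rank constraint leaves the maximum likelihood estimator unchanged once the sample is large enough.
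\end{enumerate}

\section{Related Work}

\subsection{Orbit Recovery and Likelihood Landscapes}

The sample complexity of orbit recovery at high noise is governed by the lowest order of moments that determines the orbit \cite{bbkpww}. The high-noise expansion of the likelihood is developed in \cite{fsww,flswx,kb}, and Balanov, Huleihel and Bendory \cite{bhb} study EM for multi-reference alignment in that regime. Bendory and Edidin \cite{be} show that the second moment determines a signal up to a product of unitary groups; Lemma~\ref{lem:blocks} uses this description. Our arguments involve no expansion in $\sigma$ and no genericity assumption on the signal.

\subsection{Global Convergence of EM}

Xu, Hsu and Maleki \cite{xhm} and Daskalakis, Tzamos and Zampetakis \cite{dtz} prove global convergence for the balanced mixture of two Gaussians, and Wu and Zhou \cite{wz} give nearly optimal finite-sample rates. This is the case $m=1$ of the real Procrustes model. With three components and unconstrained means, spurious local maxima can occur \cite{jin}. A recent preprint treats univariate mixtures with free weights \cite{univariate}. Our mixtures are multivariate and have arbitrarily many components, or a continuum of them, tied together by symmetry. As in \cite{chen}, we rewrite the gradient of a mixture likelihood by Gaussian integration by parts. The bag model is a shuffled version of the token distribution used by Truong \cite{truong}, whose objective is the norm of an attention output rather than the likelihood.

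\subsection{Procrustes Alignment and Matrix Bessel Functions}

Ling \cite{ling} shows that semidefinite relaxation and a power method solve least-squares Procrustes alignment when the noise is below a threshold. Pumir, Singer and Boumal \cite{psb} estimate the Gram matrix by moments, which is consistent at any noise level. Neither result concerns the marginal likelihood, which shape analysis maximizes by EM \cite{dkpw}.

For real scalars our concavity lemma is the concavity of $x\mapsto\log\cosh\sqrt x$, familiar from variational inference \cite{jj}. The matrix case combines an integral formula of Kaneko \cite{kaneko} with Pr\'ekopa's theorem \cite{prekopa}. Confluent limits of Kaneko's formula were used by Forrester \cite{forrester}, and log-concavity of ordered log-gases is exploited in \cite{bkm}.

\subsection{Stochastic Approximation and Saddle Avoidance}

Online EM \cite{cm} is a stochastic approximation scheme, and we compare it with its limiting flow as in the ODE method \cite{benaim}. Saddle avoidance is usually derived either from noise in the unstable directions \cite{pemantle} or from a random initialization \cite{lee}. In the Procrustes model the noise does not help, because the updates cannot increase the rank of the iterate. We therefore adapt the second approach to time-dependent maps and non-isolated saddles.

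\section{Group Actions and Data Modeling}

Let $V$ and $W$ be Euclidean spaces, and let $\nu$ be the law of the linear isometry $g:V\to W$ in \eqref{eq:model}. Dividing the data, the signal and the iterates by $\sigma$ reduces every statement below to $\sigma=1$. Since all signals are allowed, \emph{we set $\sigma=1$ without loss of generality}.

Let $\F$ be $\R$, $\CC$ or the quaternions, and put $\beta=\dim_\R\F$. A dagger denotes the adjoint or conjugate transpose. Matrices carry the inner product $\ip AB=\operatorname{Re}\tr(A^\dagger B)$ and its norm $|\cdot|$, and the noise has independent $N(0,1)$ real coordinates. We write $U(m,\F)=\{Q\in\F^{m\times m}:Q^\dagger Q=I\}$. In a \emph{matrix model}, $V=\F^{m\times k}$, $W=\F^{p\times k}$, and $g$ is left multiplication by a random $p\times m$ matrix with orthonormal columns.

We consider three families.
\begin{itemize}
\item[(A)] \textbf{Second-moment actions.} Here $W=V$, and $\nu$ is Haar measure on a compact group $G$ of orthogonal maps such that
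\begin{align}\label{eq:second}
\E\big[g\theta\otimes g\theta\big]=\E\big[g\theta'\otimes g\theta'\big]\quad\Longrightarrow\quad\theta'\in G\theta .
\end{align}
The \emph{Procrustes model} is the matrix model with $G=U(m,\F)$. It satisfies \eqref{eq:second}, because the second moment determines $\theta^\dagger\theta$, and matrices with equal Gram matrices differ by a left unitary factor. The case $U(1,\CC)$ is a planar point cloud under a uniform rotation.

\item[(B)] \textbf{Discrete planar rotations.} This is the matrix model with $\F=\CC$ and $p=m=1$, where $g$ is a uniform $K$-th root of unity and $K\ge3$.

\item[(C)] \textbf{Unlabeled bags.} This is the matrix model with $\F=\R$, $m=1$ and $g=R^{-1/2}\mathbf 1_{\mathcal I}$, where $\mathcal I$ is a uniform $R$-element subset of $\{1,\dots,p\}$ and $1\le R<p$. Thus $R$ unknown rows of $Y$ have mean $\ts/\sqrt R$, and the other rows are pure noise.
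\end{itemize}

\subsection{Posterior Weights and Likelihood Expressions}

With $\varphi$ the standard Gaussian density on $W$, the density of an observation under the parameter $\theta$ is
\begin{align}
p_\theta(y)=\varphi(y)\,e^{\Phi(\theta,y)-|\theta|^2/2},\qquad
\Phi(\theta,y)=\log\int e^{\ip{g\theta}{y}}\,\nu(dg).
\end{align}
Given independent copies $Y_1,Y_2,\dots$ of $Y$, the population and sample log-likelihoods are, up to constants,
\begin{align}
L(\theta)=\E\,\Phi(\theta,Y)-\frac{|\theta|^2}2,\qquad
L_n(\theta)=\frac1n\sum_{i=1}^n\Phi(\theta,Y_i)-\frac{|\theta|^2}2 .
\end{align}
We have $L(\ts)-L(\theta)=\KL(p_{\ts}\|p_\theta)$, and Gaussian convolution is injective. The set $\Os$ of global maximizers of $L$ therefore consists of those $\theta$ for which $g\theta$ and $g\ts$ have the same law. It is the orbit of $\ts$ in (A) and (B), and the single point $\ts$ in (C).

The posterior law of the transformation and its mean are
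\begin{align}
\nu_{\theta,y}(dg)=e^{\ip{g\theta}{y}-\Phi(\theta,y)}\,\nu(dg),\qquad
\hg_\theta(y)=\int g\,\nu_{\theta,y}(dg).
\end{align}
We abbreviate $\hg=\hg_\theta(Y)$. We write $g'$ for a variable with conditional law $\nu_{\theta,Y}$ given $(g,Z)$.

\subsection{EM Updates and Algorithmic Dynamics}

EM averages the softly aligned observations $f(\theta,y)=\nabla_\theta\Phi(\theta,y)=\hg_\theta(y)^\dagger y$. Put
\begin{align}
M(\theta)=\E f(\theta,Y)=\theta+\nabla L(\theta).
\end{align}
The three versions of the algorithm, all started at $\theta_0$, are
\begin{align}
\text{population EM:}\quad&\theta_{t+1}=M(\theta_t),\\
\text{sample EM:}\quad&\theta^{(n)}_{t+1}=\frac1n\sum_{i=1}^n f\big(\theta^{(n)}_t,Y_i\big),\\
\text{online EM:}\quad&\theta_n=(1-\gamma_n)\theta_{n-1}+\gamma_nf(\theta_{n-1},Y_n).
\end{align}
The step sizes are deterministic, with $0<\gamma_n<1$, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

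\section{Theoretical Analysis}

We first establish the structure of the likelihood, then locate its critical points, and finally pass to the dynamics. The lemmas are proved in Section~\ref{sec:app}.

\subsection{Likelihood Geometry \& Hidden Concavity}

We begin with two derivative formulas that hold in all three families.

\begin{lemma}[Derivatives of the Likelihood]\label{lem:deriv}
For every $j\ge1$ we have $\|D^j_\theta\Phi(\theta,y)\|\le C_j|y|^j$, with $C_1=1$. The function $L$ is smooth and tends to $-\infty$ at infinity. Moreover,
\begin{align}
\nabla L(\theta)&=\E\big[\hg^\dagger(g\ts-\hg\theta)\big],\label{eq:grad}\\
\ip{v}{DM(\theta)v}&=\E\Var\big(\ip{g'v}{Y}\,\big|\,Y\big)>0\qquad(v\neq0).\label{eq:hess}
\end{align}
\end{lemma}

\noindent Family (A) reduces to the Procrustes model.

\begin{lemma}[Reduction to Procrustes Blocks]\label{lem:blocks}
In family (A) there is an orthogonal decomposition $V\cong\bigoplus_i\F_i^{m_i\times k_i}$ under which $L$ is a sum of Procrustes log-likelihoods, one for each block.
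\end{lemma}

\noindent Define $\psi$ on the positive semidefinite $m\times m$ matrices over $\F$ by
\begin{align}
\psi(XX^\dagger)=\log\int_{U(m,\F)}e^{\ip QX}\,dQ,\qquad X\in\F^{m\times m}.
\end{align}
This is well defined by invariance of Haar measure. Since $\ip{Q\theta}y=\ip Q{y\theta^\dagger}$, the Procrustes model satisfies
\begin{align}\label{eq:gram}
\Phi(\theta,y)=\psi\big(y\,\theta^\dagger\theta\,y^\dagger\big).
\end{align}
The next lemma makes this expression concave in the Gram matrix.

\begin{lemma}[Concavity in the Gram Matrix]\label{lem:concave}
The function $\psi$ is concave on the positive semidefinite cone and extends smoothly to a neighborhood of it. On the cone, its gradient satisfies $\psi'\succeq0$ and $\tr\psi'\le1/(2\beta)$.
\end{lemma}

\noindent To handle the rank constraint, we separate the row space of the candidate from its complement. In a matrix model, multiplying both $\theta$ and $\ts$ on the right by an element of $U(k,\F)$ leaves the likelihood unchanged. If $\theta$ has rank $r$, we may thus assume that
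\begin{align}\label{eq:split}
\theta=[\vartheta,\,0],\qquad \ts=[\zeta_1,\,\zeta_2],\qquad Y=[Y^{(1)},\,Y^{(2)}],
\end{align}
where the first blocks have $r$ columns and $\vartheta$ has full column rank. The value $r=0$ is allowed.

\begin{lemma}[Column Splitting]\label{lem:split}
Let $\ell$ be the population log-likelihood of the $r$-column model with signal $\zeta_1$. In the coordinates \eqref{eq:split}, the posterior $\nu_{\theta,Y}$ depends on $Y$ only through $Y^{(1)}$, and
\begin{align}\label{eq:splitgrad}
\nabla L(\theta)=\big[\nabla\ell(\vartheta),\ \E[\hg^\dagger g]\,\zeta_2\big].
\end{align}
If $v=[0,v_2]$ and $\hg v_2=0$ almost surely, then
\begin{align}\label{eq:splithess}
\ip v{\nabla^2L(\theta)v}=\E\ip{g'v_2}{g\zeta_2}^2 .
\end{align}
\end{lemma}

\subsection{Critical Points \& Landscape}

The following property is what the dynamical argument will need.

\begin{definition}[Benign Likelihood]
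A critical point is a \emph{strict saddle} if $\nabla^2L$ has a positive eigenvalue there. We call $L$ \emph{benign} if
\begin{itemize}
\item every critical point outside $\Os$ is a strict saddle, and
\item the critical set is a finite union of orbits of some compact group of orthogonal maps that preserves $L$.
\end{itemize}
\end{definition}

\noindent At every noise level, the Procrustes likelihood has the same critical points as the matrix factorization loss $|\theta^\dagger\theta-\Omega_\star|^2$, where $\Omega_\star=\ts^\dagger\ts$.

\begin{lemma}[Procrustes Landscape]\label{lem:proc}
In the Procrustes model, the critical points of $L$ are exactly the matrices $Q\ts P$, where $Q\in U(m,\F)$ and $P$ is an orthogonal projection that commutes with $\Omega_\star$. The function $L$ is benign.
\end{lemma}

\noindent In (B) and (C), column splitting leads to a model with one column. We treat its amplitude and its phase separately.

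\begin{lemma}[Radial Monotonicity]\label{lem:radial}
In (B) or (C), let $\ell$ be the population log-likelihood for $k=1$ and a real signal $b>0$. For real $a>0$, the derivative $\frac{d}{da}\ell(a)$ has the same sign as $b-a$.
\end{lemma}

\begin{lemma}[Angular Monotonicity]\label{lem:angular}
In (B), with $\ell$ as above and $a>0$,
\begin{align}
\partial_\omega\ell(ae^{i\omega})<0\quad\text{for }0<\omega<\frac\pi K,
\qquad
\partial_\omega^2\ell(ae^{i\omega})\Big|_{\omega=\pi/K}>0 .
\end{align}
\end{lemma}

\noindent These two facts determine the landscape for any number of columns.

\begin{lemma}[Rotation and Bag Landscapes]\label{lem:BC}
In (B), $L$ has finitely many critical points, and those outside $\Os$ are strict saddles. In (C), the only critical point is $\ts$. In both cases $L$ is benign.
\end{lemma}

\subsection{Online Updates \& the Limiting Flow}

Let $\Theta_s$ be the time-$s$ map of $\dot\theta=\nabla L(\theta)$. It is defined for all $s$, since $\nabla L$ is Lipschitz by Lemma~\ref{lem:deriv}. Put $\tau_n=\sum_{i\le n}\gamma_i$ and $n_j=\min\{n\ge0:\tau_n\ge j\}$. For a fixed data stream, let $\Psi_j$ be the map that takes $\theta_{n_j}$ to $\theta_{n_{j+1}}$ under online EM.

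\begin{lemma}[Differentiable Flow Approximation]\label{lem:online}
For almost every data stream the following statements hold.
\begin{itemize}
\item Every trajectory of online EM is bounded.
\item Each $D\Psi_j$ is everywhere invertible, and $\Psi_j\to\Theta_1$ in $C^1$ on bounded sets.
\item Along every trajectory, $\max_{n_j\le n\le n_{j+1}}|\theta_n-\Theta_{\tau_n-\tau_{n_j}}(\theta_{n_j})|\to0$.
\end{itemize}
\end{lemma}

\subsection{Asymptotic Saddle Avoidance Proofs}

\begin{proposition}[Convergence of Asymptotically Autonomous Iterations]\label{prop:avoid}
Suppose that $L$ is benign, and let $\Psi$ be $M$ or $\Theta_1$. Let $\Psi_j:V\to V$ be $C^1$ maps with everywhere invertible Jacobians, converging to $\Psi$ in $C^1$ on bounded sets. Assume that every trajectory $x_{j+1}=\Psi_j(x_j)$ is bounded. Then $\dist(x_j,\Os)\to0$ for Lebesgue-almost every $x_0$. If all critical points lie in $\Os$, this holds for every $x_0$.
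\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:avoid}]
We show that every trajectory approaches one critical orbit, and that an orbit of saddles attracts only a null set.

\begin{description}
\item[Step 1: Ascent.] Convexity of $\E\,\Phi(\cdot,Y)$ gives
\begin{align}\label{eq:ascent}
L(M(x))-L(x)\ge\ip{M(x)}{M(x)-x}-\tfrac12|M(x)|^2+\tfrac12|x|^2=\tfrac12|M(x)-x|^2 .
\end{align}
Along the flow, $L$ has derivative $|\nabla L|^2$. In both cases, $\Psi$ fixes the critical points and strictly increases $L$ at all other points.

\item[Step 2: Limit points.] Let $\mathcal B$ be a closed ball containing the trajectory, and let $c$ be a number that is not a critical value. Then $L\circ\Psi>c$ on the compact set $\mathcal B\cap\{L\ge c\}$. Hence, for large $j$, $L(x_j)\ge c$ implies $L(x_{j+1})\ge c$. There are finitely many critical values, so $L(x_j)$ converges.

Every limit point $x$ therefore satisfies $L(\Psi(x))=L(x)$ and is critical. It follows that $|x_{j+1}-x_j|\to0$. The critical orbits are finitely many disjoint compact sets, so $x_j$ approaches one of them. This proves the last assertion.

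\item[Step 3: Persistence of expansion.] Fix a critical orbit $\mathcal S$ outside $\Os$. For $s\in\mathcal S$, the matrix $A_s=D\Psi(s)$ equals $I+\nabla^2L(s)$ or $\exp(\nabla^2L(s))$. It is symmetric and positive definite. Its spectrum does not depend on $s$, and its largest eigenvalue $\Lambda$ exceeds $1$. Choose $\rho\in(1,\Lambda)$ outside this spectrum.

For a unit vector $u$ we have $|A_su|^2=\ip{A_s^2u}u\le|A_s^2u|$, with equality only if $u$ is an eigenvector. Thus $|A_su|\ge\rho$ implies $|A_s^2u|>\rho|A_su|$. By compactness there is $\eta\in(0,\Lambda-\rho)$ with the following property. If $A$ and $A'$ are both within operator distance $\eta$ of the same $A_s$, then
\begin{align}\label{eq:cone}
|Au|\ge\rho|u|\quad\Longrightarrow\quad|A'Au|\ge\rho|Au| .
\end{align}

\item[Step 4: Choice of neighborhoods.] Choose $\delta>0$ and $j_0$ such that $\|D\Psi_j(x)-A_s\|\le\eta$ whenever $j\ge j_0$, $s\in\mathcal S$ and $|x-s|\le2\delta$. Put $\kappa=(\rho-1)\delta/(2\rho)$. Then choose $\varepsilon\in(0,\delta/2)$, and enlarge $j_0$, so that $|\Psi_j(x)-x|\le\kappa$ whenever $j\ge j_0$ and $\dist(x,\mathcal S)\le\varepsilon$. For $J\ge j_0$, let $E_J$ be the closed set of points $x_J$ whose trajectory from time $J$ stays within distance $\varepsilon$ of $\mathcal S$.

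\item[Step 5: The sets $E_J$ are null.] Fix $s\in\mathcal S$ and an eigenvector $u$ of $A_s$ for $\Lambda$. Suppose that two distinct points $x_J,x_J'\in E_J$ lie within $\delta/2$ of $s$ and differ by a multiple of $u$. Put $\Delta_j=x_j'-x_j$. Then $\Delta_{j+1}=B_j\Delta_j$, where $B_j$ is the average of $D\Psi_j$ on the segment $[x_j,x_j']$. We claim that
\begin{align}\label{eq:induct}
|\Delta_j|\le\delta\quad\text{and}\quad|\Delta_{j+1}|\ge\rho|\Delta_j|\qquad\text{for all }j\ge J .
\end{align}
This holds at $j=J$, because $\Lambda-\eta>\rho$. If it holds at $j$, then
\[
|\Delta_{j+1}|\le|\Delta_j|+2\kappa\le|\Delta_{j+1}|/\rho+2\kappa,
\]
which gives $|\Delta_{j+1}|\le\delta$. The segments at times $j$ and $j+1$ lie within $\varepsilon+\kappa+\delta\le2\delta$ of a point of $\mathcal S$ nearest to $x_j$. So \eqref{eq:cone} applies to $B_j$ and $B_{j+1}$, which completes the induction.

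The two parts of \eqref{eq:induct} contradict each other. Hence, within distance $\delta/2$ of $s$, the set $E_J$ meets each line parallel to $u$ at most once. By Fubini's theorem this part of $E_J$ is null. Finitely many such balls cover $E_J$.

\item[Step 6: Return to the initial point.] A trajectory that approaches $\mathcal S$ has $x_J\in E_J$ for some $J\ge j_0$. The map $x_0\mapsto x_J$ is a local diffeomorphism, so the preimage of $E_J$ is null. It remains to take the union over $J$ and over the finitely many orbits $\mathcal S$.\qedhere
\end{description}
\end{proof}

\section{Main Convergence Results}

We now combine the landscape lemmas with Proposition~\ref{prop:avoid}.

\begin{definition}[Orbit Recovery]
A sequence $(\theta_t)$ \emph{recovers the orbit} if $\dist(\theta_t,\Os)\to0$.
\end{definition}

\noindent All points of $\Os$ generate the same data distribution, so no algorithm can distinguish among them.

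\begin{theorem}[Global Recovery at Every Noise Level]\label{thm:main}
Consider a model in family (A), (B) or (C), with any signal $\ts$ and any noise level $\sigma>0$.
\begin{enumerate}
\item[(i)] The population log-likelihood is benign. In particular, every local maximizer lies in $\Os$.
\item[(ii)] Population EM recovers the orbit from Lebesgue-almost every $\theta_0$.
\item[(iii)] For each such $\theta_0$, sample EM satisfies
\begin{align}
\dist\big(\theta^{(n)}_t,\Os\big)\to0\qquad\text{as }\min(n,t)\to\infty,\qquad\text{a.s.}
\end{align}
\item[(iv)] For almost every data stream, online EM recovers the orbit from Lebesgue-almost every $\theta_0$.
\end{enumerate}
In family (C), parts (ii)--(iv) hold for every $\theta_0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Families (B) and (C) are covered by Lemma~\ref{lem:BC}. In family (A), Lemmas~\ref{lem:blocks} and~\ref{lem:proc} express $L$ as a sum of benign functions of separate blocks. Its critical set and its set of global maximizers are the corresponding products, and its Hessian is block diagonal. Hence $L$ is benign.

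(ii) By Lemma~\ref{lem:deriv}, $DM$ is invertible and $|M|\le\E|Y|$. Apply Proposition~\ref{prop:avoid} with $\Psi_j=M$.

(iii) For $t\ge1$ we have $|\theta_t^{(n)}|\le n^{-1}\sum_i|Y_i|$. Almost surely, all iterates for all large $n$ thus lie in one fixed ball. By Lemma~\ref{lem:deriv} and the uniform law of large numbers, $L_n\to L$ and $\nabla L_n\to\nabla L$ uniformly on that ball.

Given $\varepsilon>0$, choose $T$ such that the population iterate satisfies $L(\theta_T)>L(\ts)-\varepsilon$. Since $\theta_T^{(n)}\to\theta_T$, for large $n$ we have $L(\theta_T^{(n)})>L(\ts)-2\varepsilon$, and also $|L_n-L|<\varepsilon$ on the ball. The computation \eqref{eq:ascent} applies to $L_n$, so sample EM never decreases it. Therefore
\[
L\big(\theta_t^{(n)}\big)>L(\ts)-4\varepsilon\qquad\text{for all }t\ge T.
\]
These superlevel sets shrink to $\Os$ as $\varepsilon\to0$.

(iv) By Lemma~\ref{lem:online}, Proposition~\ref{prop:avoid} applies to the block maps of online EM. It gives $\dist(\theta_{n_j},\Os)\to0$. The maps $\Theta_s$, $0\le s\le2$, fix $\Os$ pointwise and are uniformly Lipschitz. The last part of Lemma~\ref{lem:online} therefore extends the convergence to all indices.

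In family (C) there is no critical point outside $\Os$, so no initial point is excluded.
\end{proof}

\noindent Concavity also gives direct access to the maximum likelihood estimator. In the Procrustes model, define on the positive semidefinite $k\times k$ matrices
\begin{align}
F_n(\Omega)=\frac1n\sum_{i=1}^n\psi\big(Y_i\Omega Y_i^\dagger\big)-\frac12\tr\Omega .
\end{align}
This function is concave by Lemma~\ref{lem:concave}, and $L_n(\theta)=F_n(\theta^\dagger\theta)$.

\begin{corollary}[Maximum Likelihood as a Convex Program]\label{cor:convex}
The maximizers of $F_n$ over $\{\Omega\succeq0\}$ are exactly the Gram matrices of the maximizers of $L_n$ in each of the following cases:
\begin{enumerate}
\item[(i)] $k\le m$, for every data set;
\item[(ii)] $k>m$ and $\operatorname{rank}\ts=m$, almost surely for all sufficiently large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality gives $\psi(A)\le\sqrt{m\tr A}$. Since $F_n(0)=0$, maximizers of $F_n$ exist and have trace at most $4m(n^{-1}\sum_i|Y_i|)^2$. It suffices to show that they all have rank at most $m$, which is automatic in case (i).

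In case (ii), let $F=\E F_n$. We have
\[
\nabla F_n(\Omega)=\frac1n\sum_{i=1}^nY_i^\dagger\,\psi'\big(Y_i\Omega Y_i^\dagger\big)\,Y_i-\frac12I .
\]
As $\psi'$ is continuous and bounded, almost surely $F_n\to F$ and $\nabla F_n\to\nabla F$ uniformly on compact sets.

Choose coordinates with $\ts=[\zeta_1,0]$ and $\zeta_1$ invertible. Let $\Pi$ be the projection onto the last $k-m$ coordinates. The identity $0=\nabla L(\ts)=2\ts\nabla F(\Omega_\star)$ shows that the first block row of the Hermitian matrix $\nabla F(\Omega_\star)$ vanishes. The last $k-m$ columns of $Y$ are pure noise, independent of $A=Y\Omega_\star Y^\dagger$. Hence
\[
\nabla F(\Omega_\star)=-c\,\Pi,\qquad c=\tfrac12-\beta\,\E\tr\psi'(A).
\]
We know that $\tr\psi'\le1/(2\beta)$. This inequality is strict at some positive multiple of $I$, because $\psi(0)=0$ and $\psi(tI)\le m\sqrt t$. The support of $A$ is the whole cone, so $c>0$.

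By concavity, $F(\Omega)\le F(\Omega_\star)-c\ip\Pi\Omega$. Any maximizer of $F$ thus satisfies $\Pi\Omega=0$ and has rank at most $m$. It is then the Gram matrix of a maximizer of $L$, so it equals $\Omega_\star$.

It follows that any maximizers $\hat\Omega_n$ of $F_n$ converge to $\Omega_\star$, and that $\nabla F_n(\hat\Omega_n)\to-c\,\Pi$. For large $n$ this gradient has rank at least $k-m$. Differentiating along the feasible curves $(I+tB)\hat\Omega_n(I+tB)^\dagger$, for arbitrary $B$, gives $\nabla F_n(\hat\Omega_n)\hat\Omega_n=0$. Hence $\operatorname{rank}\hat\Omega_n\le m$.
\end{proof}

\noindent The order of the moment in \eqref{eq:second} cannot be raised. The cyclic-shift examples of \cite{fsww} show this when only generic orbits must be determined. In the following example, three moments determine every orbit.

\begin{proposition}[Third Moments Do Not Suffice]\label{prop:sharp}
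Let $G=SO(3)$ act on $\R^{3\times3}$ by left multiplication. The moments of $g\theta$ of order at most three determine every orbit. Nevertheless, for $\ts=\varepsilon I$ with $\varepsilon>0$ small, $L$ has a local maximizer outside $\Os$.
\end{proposition}

\begin{proof}
These moments determine $\theta^\top\theta$ and $\det\theta$, and hence the orbit.

Suppose that $\theta u=0$ for a unit vector $u$. Then $Yu$ is standard Gaussian under $\theta$, whereas $\E|Yu|^2=3+\varepsilon^2$ under $\ts$. Data processing and the maximum entropy property of the Gaussian give
\[
\KL(p_{\ts}\|p_\theta)\ge\tfrac32\big(\varepsilon^2/3-\log(1+\varepsilon^2/3)\big)=\varepsilon^4/12+O(\varepsilon^6).
\]
On the other hand, $\E g=0$, so Jensen's inequality gives $p_{-\ts}\ge e^{-3\varepsilon^2/2}\varphi$. Bounding $\KL$ by the $\chi^2$ divergence,
\[
\KL(p_{\ts}\|p_{-\ts})\le e^{3\varepsilon^2/2}\int\frac{(p_{\ts}-p_{-\ts})^2}{\varphi}
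=4e^{3\varepsilon^2/2}\,\E\sinh(\varepsilon^2\tr g)=O(\varepsilon^6).
\]
For small $\varepsilon$, the maximum of $L$ over $\{\det\theta\le0\}$ is therefore attained at a point with $\det\theta<0$. That point is a local maximizer and does not belong to $\Os$.
\end{proof}

\begin{remark}[Scope of the Results]
Theorem~\ref{thm:main} gives no bound on the number of iterations or samples. Family (C) concerns permutations of bags with one signal mean and a known background. We do not settle the case of the full symmetric group acting on an arbitrary vector at intermediate noise.
\end{remark}

\section{Appendices}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:deriv}}

The derivative $D_\theta^j\Phi(\theta,y)$ is the $j$-th cumulant tensor of $g^\dagger y$ under $\nu_{\theta,y}$, and $|g^\dagger y|\le|y|$. This gives the derivative bounds and justifies differentiation under the expectation. It also gives the equality in \eqref{eq:hess}. Since $|\Phi(\theta,y)|\le|\theta||y|$, the function $L$ tends to $-\infty$.

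For $v\ne0$, the vector $gv$ is not almost surely constant. This is clear in (B) and (C). In (A), a nonzero fixed vector $v$ would violate \eqref{eq:second} for the pair $v,-v$. Take $g_1,g_2$ in the support of $\nu$ with $g_1v\ne g_2v$. Then $\ip{g_1v}y\ne\ip{g_2v}y$ for almost every $y$. The posterior has the same support as $\nu$, so the variance in \eqref{eq:hess} is almost surely positive.

Differentiating the posterior in $y$, and using that $g$ is an isometry, we obtain
\[
\operatorname{div}_y\big(\hg_\theta(y)v\big)=\ip v\theta-\ip{\hg_\theta(y)v}{\hg_\theta(y)\theta}.
\]
Gaussian integration by parts now yields
\[
\ip v{\nabla L(\theta)}=\E\ip{\hg v}{g\ts+Z}-\ip v\theta=\E\ip{\hg v}{g\ts-\hg\theta},
\]
which is \eqref{eq:grad}.

\subsection{Proof of Lemma~\ref{lem:blocks}}

We use the isotypic decomposition of a real orthogonal representation \cite[Chapter~II]{btd}. It provides an isometry $V\cong\bigoplus_i\F_i^{m_i\times k_i}$ with two properties. The group $G$ acts on the $i$-th block by left multiplication by elements of $U(m_i,\F_i)$. The linear maps that commute with $G$ are exactly the blockwise right multiplications.

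Thus $G$ is contained in $\tilde G=\prod_iU(m_i,\F_i)$, and the two groups have the same commutant. Viewed as an operator, $\E[g\theta\otimes g\theta]$ is the orthogonal projection of $\theta\otimes\theta$ onto the commutant. It is therefore the same for $G$ and $\tilde G$, and so it is constant on $\tilde G$-orbits. By \eqref{eq:second}, $\tilde G\theta=G\theta$ for every $\theta$.

An orbit of $G$ carries only one $G$-invariant probability measure. Hence $g\theta$ has the same law under the Haar measures of $G$ and $\tilde G$. The two groups define the same function $\Phi$ and the same data distribution. Under $\tilde G$ the blocks are independent Procrustes models, so $L$ is the sum of their log-likelihoods.

\subsection{Proof of Lemma~\ref{lem:concave}}

Put $\alpha=2/\beta$. For a partition $\kappa$ with at most $m$ parts, let $C_\kappa$ be the Jack polynomial in $m$ variables with parameter $\alpha$, normalized by $\sum_{|\kappa|=n}C_\kappa(a)=(a_1+\dots+a_m)^n$. It is symmetric, homogeneous of degree $|\kappa|$, and has nonnegative coefficients. For a cell $(i,j)$ of $\kappa$, put $s_{ij}=j-1-(i-1)/\alpha$, and let $[x]_\kappa=\prod_{(i,j)\in\kappa}(x+s_{ij})$. Define
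\begin{align}\label{eq:bessel}
\mathcal J(a)=\sum_\kappa\frac{C_\kappa(a)}{[m/\alpha]_\kappa\,|\kappa|!}.
\end{align}
The series converges because $[m/\alpha]_\kappa\ge\alpha^{-|\kappa|}$. We use two published identities.

\emph{The Bessel integral} (\cite{james} for $\R$ and $\CC$; \cite[Chapters XV--XVI]{fk} and \cite{rosler} for all three cases). If $\lambda(A)$ is the decreasing vector of eigenvalues of $A$, then
\begin{align}\label{eq:james}
\int_{U(m,\F)}e^{\ip QX}\,dQ=\mathcal J\big(\lambda(XX^\dagger)/4\big).
\end{align}
Moreover, $A\mapsto\mathcal J(\lambda(A))$ is real analytic on the space of Hermitian matrices.

\emph{Kaneko's integral} (\cite{kaneko}, with both endpoint exponents equal to zero). For $N\ge1$, let
\[
I_N(a)=\int_{[0,1]^N}\prod_{i=1}^m\prod_{j=1}^N(x_j+a_i)\prod_{j<l}|x_l-x_j|^{2\alpha}\,dx .
\]
Then, with $b_0=(m+1)/\alpha-1\ge0$,
\begin{align}\label{eq:kaneko}
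\frac{I_N(a)}{I_N(0)}={}_2F_1^{(\alpha)}\Big(-N,N+b_0;\frac m\alpha;-a\Big)
=\sum_\kappa\frac{[-N]_\kappa\,[N+b_0]_\kappa}{[m/\alpha]_\kappa}\,\frac{C_\kappa(-a)}{|\kappa|!}.
\end{align}

Let $a\in[0,\infty)^m$, and replace $a$ by $a/N^2$ in \eqref{eq:kaneko}. The term indexed by $\kappa$ becomes the corresponding term of \eqref{eq:bessel}, multiplied by
\[
\prod_{(i,j)\in\kappa}\frac{(N-s_{ij})(N+b_0+s_{ij})}{N^2}.
\]
For fixed $\kappa$ this multiplier tends to $1$. It vanishes if $\kappa_1>N$. Otherwise all its factors are positive, and it is at most $(1+b_0)^{2|\kappa|}$ by the arithmetic--geometric mean inequality. Dominated convergence gives
\begin{align}\label{eq:limit}
\mathcal J(a)=\lim_{N\to\infty}\frac{I_N(a/N^2)}{I_N(0)} .
\end{align}

By symmetry, $I_N$ is $N!$ times the integral over the convex set $\{0<x_1<\dots<x_N<1\}$. On that set the integrand is a product of positive powers of positive affine functions of $(a,x)$. It is therefore jointly log-concave. Marginals of log-concave functions are log-concave \cite{prekopa}, so $I_N$ is log-concave on $[0,\infty)^m$. By \eqref{eq:limit}, the symmetric function $\chi(a)=\log\mathcal J(a/4)$ is concave there.

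By \eqref{eq:james}, $\psi=\chi\circ\lambda$. We pass from eigenvalues to matrices as in Davis's theorem \cite{davis}. For $0\le t\le1$, Ky Fan's inequalities show that $\lambda(tA+(1-t)B)$ is majorized by $t\lambda(A)+(1-t)\lambda(B)$. It is thus a convex combination of permutations of that vector, and
\[
\psi(tA+(1-t)B)\ge\chi\big(t\lambda(A)+(1-t)\lambda(B)\big)\ge t\psi(A)+(1-t)\psi(B).
\]
This proves concavity. Smoothness follows from analyticity, since $\mathcal J\ge1$ on $[0,\infty)^m$. The function $\mathcal J$ is nondecreasing in each variable, and eigenvalues are monotone in the semidefinite order. Hence $\psi'\succeq0$.

For the trace bound, let $t\ge0$ and shift each $x_j$ by $t$. This expresses $I_N(a+t\mathbf 1)$ as the integral of the integrand of $I_N(a)$ over $[t,1+t]^N$. Enlarge the domain to $[0,1+t]^N$, rescale it to the unit cube, and use $(1+t)x_j+a_i\le(1+t)(x_j+a_i)$. We obtain
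\[
I_N(a+t\mathbf 1)\le(1+t)^{N+mN+\alpha N(N-1)}\,I_N(a).
\]
By \eqref{eq:limit}, $\mathcal J(a+t\mathbf 1)\le e^{\alpha t}\mathcal J(a)$. Therefore $\psi(A+tI)\le\psi(A)+\alpha t/4$, and $\tr\psi'(A)\le\alpha/4=1/(2\beta)$.

\subsection{Proof of Lemma~\ref{lem:split}}

Since $\ip{g\theta}Y=\ip{g\vartheta}{Y^{(1)}}$, the posterior is that of the $r$-column model given $Y^{(1)}$. Write $Y^{(2)}=g\zeta_2+Z^{(2)}$. The block $Z^{(2)}$ is independent of $(g,g',Y^{(1)})$. Splitting $\nabla L(\theta)=\E[\hg^\dagger Y]-\theta$ into blocks gives \eqref{eq:splitgrad}.

If $\hg v_2=0$, then $\ip{g'v}Y$ has conditional mean zero given $Y$. By \eqref{eq:hess} and independence,
\[
\ip v{\nabla^2L(\theta)v}=\E\ip{g'v_2}{g\zeta_2+Z^{(2)}}^2-|v_2|^2=\E\ip{g'v_2}{g\zeta_2}^2 .
\]

\subsection{Proof of Lemma~\ref{lem:proc}}

Let $\theta$ be critical, and use the coordinates \eqref{eq:split}. Take the polar decomposition $\vartheta=E\,\Omega_1^{1/2}$, with $E^\dagger E=I_r$ and $\Omega_1\succ0$. By \eqref{eq:gram} and Lemma~\ref{lem:concave}, the function
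\[
\Omega\longmapsto\ell\big(E\,\Omega^{1/2}\big)=\E\,\psi\big(Y^{(1)}\Omega Y^{(1)\dagger}\big)-\tfrac12\tr\Omega
\]
is concave on the positive semidefinite $r\times r$ matrices. Its gradient vanishes at the interior point $\Omega_1$, because $\nabla\ell(\vartheta)=0$. Hence $\vartheta$ is a global maximizer of $\ell$, which means that $\vartheta=Q\zeta_1$ for a unitary $Q$.

Replace $\theta$ by $Q^\dagger\theta$, so that $\theta=[\zeta_1,0]$. The posterior is now the true conditional law of $g$ given $Y^{(1)}$. Thus $\hg=\E[g\mid Y^{(1)}]$ and $\E[\hg^\dagger g]=\E[\hg^\dagger\hg]$. The second block of \eqref{eq:splitgrad} therefore vanishes exactly when $\hg\zeta_2=0$ almost surely. We claim that
\begin{align}\label{eq:kernel}
\hg\zeta_2=0\ \text{ a.s.}\quad\Longleftrightarrow\quad\zeta_1^\dagger\zeta_2=0 .
\end{align}
The forward implication follows from
\[
\E\big[Y^{(1)\dagger}\hg\zeta_2\big]=\E\big[Y^{(1)\dagger}g\zeta_2\big]=\zeta_1^\dagger\zeta_2 .
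\]
For the converse, let $\Gamma\in U(m,\F)$ be the identity on the column span of $\zeta_1$ and minus the identity on its orthogonal complement. The posterior is invariant under $g\mapsto g\Gamma$. Hence $\hg\zeta_2=\hg\Gamma\zeta_2=-\hg\zeta_2$.

The condition $\zeta_1^\dagger\zeta_2=0$ says that $P=\operatorname{diag}(I_r,0)$ commutes with $\Omega_\star$. Every critical point thus has the stated form. Conversely, let $P$ commute with $\Omega_\star$. Removing from $P$ its part in $\ker\Omega_\star$ does not change $\ts P$. In suitable coordinates we then have $\ts P=[\zeta_1,0]$, with $\zeta_1$ of full column rank and $\zeta_1^\dagger\zeta_2=0$. Both blocks of \eqref{eq:splitgrad} vanish there.

If the critical point is not in $\Os$, then $\zeta_2\ne0$. By \eqref{eq:kernel} and \eqref{eq:splithess}, the second derivative in the direction $[0,\zeta_2]$ is $\E\ip{g'\zeta_2}{g\zeta_2}^2$. The pair $(g,g')$ has a positive density with respect to $\nu\otimes\nu$. The integrand is continuous, and positive when $g=g'$. The expectation is therefore positive, and the point is a strict saddle.

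Finally, let $U\in U(k,\F)$ commute with $\Omega_\star$. Then $\ts U$ has the same Gram matrix as $\ts$, so it lies in $\Os$. Consequently $L$ is invariant under the compact group of maps $\theta\mapsto Q\theta U$. Up to conjugation by such a $U$, the projection $P$ is determined by its rank on each eigenspace of $\Omega_\star$. The critical set thus consists of finitely many orbits of this group.

\subsection{Proof of Lemma~\ref{lem:radial}}

Here $g$ is a unit vector in the Euclidean space $\F^p$. Put
\begin{align}\label{eq:phi}
\phi(x)=\log\int e^{\ip gx}\,\nu(dg),\qquad\mu_s(y)=\nabla\phi(sy).
\end{align}
Then $\mu_s(y)$ is the posterior mean of $g$ for the parameter $s$, and $\mu_b(Y)=\E[g\mid Y]$. Formula \eqref{eq:grad} gives
\begin{align}\label{eq:radial}
\frac d{da}\ell(a)=\E\ip{\mu_a}{b\mu_b-a\mu_a}=(b-a)\,\E|\mu_a|^2+b\,\E\ip{\mu_a}{\mu_b-\mu_a}.
\end{align}
Since $\phi$ is not constant, $\E|\mu_a|^2>0$. It suffices to show that $s\mapsto\ip{\mu_a(y)}{\mu_s(y)}$ is nondecreasing for each $y$. Its derivative is $\ip u{\Sigma y}$, where $u=\mu_a(y)$ and $\Sigma$ is the covariance matrix of $g$ under $\nu_{s,y}$.

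Suppose that $\nu$ is invariant under the reflection $\Gamma$ with unit normal $e$. Monotonicity of the gradient of the convex function $\phi$ gives
\begin{align}\label{eq:reflect}
0\le\ip{\nabla\phi(ay)-\nabla\phi(a\Gamma y)}{y-\Gamma y}=4\ip eu\ip ey .
\end{align}

In (B), take independent $g_1,g_2$ with law $\nu_{s,y}$. Then
\[
\ip u{\Sigma y}=\tfrac12\,\E\big[\ip{g_1-g_2}u\ip{g_1-g_2}y\big].
\]
The reflection that exchanges two vertices of a regular polygon preserves the polygon. By \eqref{eq:reflect}, the integrand is nonnegative.

In (C), the posterior probability of $\mathcal I$ is proportional to $\prod_{i\in\mathcal I}w_i$, where $w_i=e^{sy_i/\sqrt R}$. Fix $i\ne j$. Let $e_l$ be the $l$-th elementary symmetric polynomial of the other $p-2$ weights, with $e_l=0$ for $l<0$ or $l>p-2$. The covariance of the indicators of $i\in\mathcal I$ and $j\in\mathcal I$ is a positive multiple of
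\[
w_iw_j\big(e_{R-2}\,e_R-e_{R-1}^2\big),
\]
which is nonpositive by Newton's inequalities. Thus $\Sigma_{ij}\le0$. The rows of $\Sigma$ sum to zero, because $|\mathcal I|$ is fixed. Hence
\[
\ip u{\Sigma y}=\sum_{i<j}(-\Sigma_{ij})(u_i-u_j)(y_i-y_j).
\]
Each term is nonnegative by \eqref{eq:reflect}, applied to the transposition of $i$ and $j$.

\subsection{Proof of Lemma~\ref{lem:angular}}

Put $T=\pi/K$. For $s>0$ define
\[
h_s(t)=\frac1K\sum_{j=1}^Ke^{sx_j(t)},\qquad x_j(t)=\cos\Big(t+\frac{2\pi j}K\Big).
\]
This function is even and $2T$-periodic. For $0<t<T$, the numbers $x_j(t)$ are the $K$ distinct roots of $\mathsf T_K(x)=\cos Kt$. Here $\mathsf T_K$ is the Chebyshev polynomial, whose leading coefficient is $2^{K-1}$. Differentiating gives $\mathsf T_K'(x_j)\,x_j'=-K\sin Kt$, and so
\[
h_s'(t)=-2^{1-K}s\,\sin(Kt)\sum_{j=1}^K\frac{e^{sx_j}}{\prod_{l\ne j}(x_j-x_l)} .
\]
The sum is a divided difference of $x\mapsto e^{sx}$, and equals $s^{K-1}e^{s\xi}/(K-1)!$ for some $\xi$. Hence $h_s'<0$ on $(0,T)$.

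In polar coordinates $y=re^{it}$,
\[
\ell(ae^{i\omega})=\frac K{2\pi}\int_0^\infty re^{-(r^2+b^2)/2}\,c_r(\omega)\,dr-\frac{a^2}2,\qquad
c_r(\omega)=\int_{-T}^Tu(t)\,w(t-\omega)\,dt,
\]
where $u=h_{br}$ and $w=\log h_{ar}$. Both functions are even and $2T$-periodic, with negative derivative on $(0,T)$. Integration by parts gives
\[
c_r'(\omega)=\int_{-T}^Tu'(t)\,w(t-\omega)\,dt=\int_0^Tu'(t)\big[w(t-\omega)-w(t+\omega)\big]\,dt .
\]
For $t,\omega\in(0,T)$ we have $|t-\omega|<\min(t+\omega,\,2T-t-\omega)$. The bracket is therefore positive, and $c_r'(\omega)<0$. Differentiating once more,
\[
c_r''(T)=-2\int_0^Tu'(t)\,w'(t-T)\,dt>0,
\]
since $w'>0$ on $(-T,0)$. Integrating in $r$ proves both claims. Differentiation under the integral is justified by Lemma~\ref{lem:deriv}.

\subsection{Proof of Lemma~\ref{lem:BC}}

Let $\theta\ne0$. In the coordinates \eqref{eq:split} we may take $\theta=[a,0]$ with $a>0$, and then $\zeta_1\in\F$ is a scalar. Put $q=\E[\hg^\dagger g]\in\F$. By \eqref{eq:grad},
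\begin{align}\label{eq:rankone}
\nabla L(\theta)=\big[q\zeta_1-a\,\E|\hg|^2,\ q\zeta_2\big].
\end{align}
As in the proof of Lemma~\ref{lem:radial}, $\E|\hg|^2>0$. At a critical point we therefore have $q\ne0$, $\zeta_1\ne0$ and $\zeta_2=0$. In particular, if $\ts=0$, the origin is the only critical point. Assume from now on that $\ts\ne0$. Then all critical points lie in $\F\ts$.

\emph{Family (C).} The origin is not critical, because $\nabla L(0)=|\E g|^2\ts\ne0$. All entries of $\hg$ are positive, so $q>0$. At a critical point, \eqref{eq:rankone} forces $\zeta_1>0$. Lemma~\ref{lem:radial} then gives $a=\zeta_1$, that is, $\theta=\ts$.

\emph{Family (B).} Put $b=|\ts|$. The restriction $z\mapsto L(z\ts/b)$ is the one-column log-likelihood $\ell$ with signal $b$. At the origin we have $\hg=0$, and $g'$ is independent of $g$. Since $K\ge3$, formula \eqref{eq:splithess} with $r=0$ gives
\[
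\ip v{\nabla^2L(0)v}=\tfrac12\,|v\ts^\dagger|^2 .
\]
The origin is thus a strict saddle of $L$ and an isolated critical point of $\ell$.

The function $\omega\mapsto\ell(ae^{i\omega})$ is even and $2\pi/K$-periodic. By Lemma~\ref{lem:angular}, any other critical point has argument $j\pi/K$ for an integer $j$. If $j$ is even, Lemma~\ref{lem:radial} shows that the point lies in $\Os$. If $j$ is odd, the second derivative along the circle is positive. As the gradient vanishes, the point is a strict saddle.

It remains to count the critical points on a ray with $j$ odd. With $\phi$ as in \eqref{eq:phi}, a change of variables gives
\[
\ell(ae^{i\omega})=\int_{\R^2}\phi(e^{-i\omega}x)\,a^{-2}p_b(x/a)\,dx-\frac{a^2}2 .
\]
Here $|\phi(x)|\le|x|$, and $p_b$ is a finite Gaussian mixture. The integrand is holomorphic in $a$ on $\{|\arg a|<\pi/4\}$, with Gaussian decay in $x$ locally uniformly in $a$. So $a\mapsto\ell(ae^{i\omega})$ is real analytic on $(0,\infty)$, and it is not constant. The critical points of $L$ on the ray stay away from the origin and satisfy $a=|M(\theta)|\le\E|Y|$. There are therefore finitely many.

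\subsection{Proof of Lemma~\ref{lem:online}}

The functions $\xi_n=f(\cdot,Y_n)-M$ are independent, identically distributed and centered. By Lemma~\ref{lem:deriv}, they have finite second moments in every Sobolev space $H^l$ on a ball. The partial sums of $\sum_n\gamma_n\xi_n$ form an $L^2$-bounded martingale in this Hilbert space, so they converge almost surely. By Sobolev embedding, the series converges almost surely in $C^2$ on every ball. With $w_n=1+|Y_n|^2$, the series $\sum_n\gamma_n(w_n-\E w_1)$ also converges almost surely. Fix a data stream with both properties. Then $\gamma_nw_n\to0$, and the sums of $\gamma_nw_n$ over the blocks $(n_j,n_{j+1}]$ are bounded.

\emph{Boundedness.} We have $|\theta_n|\le(1-\gamma_n)|\theta_{n-1}|+\gamma_nw_n$. With the bounded sequence $r_n=\sum_{i>n}\gamma_i(w_i-\E w_1)$, this becomes
\[
|\theta_n|+r_n\le(1-\gamma_n)\big(|\theta_{n-1}|+r_{n-1}\big)+\gamma_n\big(\E w_1+r_{n-1}\big).
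\]
Every trajectory is therefore bounded.

\emph{Invertibility.} One step has Jacobian $(1-\gamma_n)I+\gamma_n\nabla^2_\theta\Phi(\theta,Y_n)\succ0$. Thus $D\Psi_j$ is a product of invertible matrices.

\emph{Approximation.} We track the iterate together with its Jacobian. For $z=(\theta,J)$, put
\[
H_n(z)=\big(f(\theta,Y_n)-\theta,\ (D_\theta f(\theta,Y_n)-I)J\big),\qquad
H(z)=\big(\nabla L(\theta),\ \nabla^2L(\theta)J\big).
\]
Start from $z_{n_j}=(x,I)$ and iterate $z_n=z_{n-1}+\gamma_nH_n(z_{n-1})$. Then $z_{n_{j+1}}=(\Psi_j(x),D\Psi_j(x))$. The solution of $\dot z=H(z)$ from the same point is $z(s)=(\Theta_s(x),D\Theta_s(x))$.

Let $x$ range over a bounded set. Let $\mathcal B$ be a ball containing the unit neighborhood of all the points $z(s)$ with $0\le s\le2$. On $\mathcal B$ we have $|H_n|\le Cw_n$, and the tails $\Xi_n=\sum_{i>n}\gamma_i(H_i-H)$ tend to zero in $C^1$. Suppose that $n\le n_{j+1}$ and $z_{n_j},\dots,z_n\in\mathcal B$. Summation by parts gives
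\[
\sum_{i=n_j+1}^n\gamma_i(H_i-H)(z_{i-1})
=\Xi_{n_j}(z_{n_j})-\Xi_n(z_n)+\sum_{i=n_j+1}^n\big(\Xi_i(z_i)-\Xi_i(z_{i-1})\big).
\]
The right side has norm at most
\[
\sup_{i\ge n_j}\|\Xi_i\|_{C^1(\mathcal B)}\Big(2+C\sum_{i=n_j+1}^{n_{j+1}}\gamma_iw_i\Big),
\]
which tends to zero as $j\to\infty$. Hence, uniformly in $x$ and $n$,
\[
z_n=z_{n_j}+\sum_{i=n_j+1}^n\gamma_iH(z_{i-1})+o(1).
\]
The points $z(\tau_n-\tau_{n_j})$ satisfy the same relation, because $H$ is bounded and Lipschitz on $\mathcal B$ and $\gamma_n\to0$. The discrete Gr\"onwall inequality gives $|z_n-z(\tau_n-\tau_{n_j})|=o(1)$.

Each step also has length $o(1)$. For large $j$, induction on $n$ therefore shows that the iterates remain in $\mathcal B$ throughout the block. Since $\tau_{n_{j+1}}-\tau_{n_j}\to1$, both approximation statements follow.

\begin{thebibliography}{99}

\bibitem{bhb} A.~Balanov, W.~Huleihel and T.~Bendory. Expectation-maximization for low-SNR multi-reference alignment. arXiv:2505.21435, 2025.

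\bibitem{bbkpww} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66, 2023.

\bibitem{bkm} J.~Baslingker, M.~Krishnapur and M.~Madiman. Log-concavity in one-dimensional Coulomb gases and related ensembles. arXiv preprint, 2024.

\bibitem{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.

\bibitem{be} T.~Bendory and D.~Edidin. The sample complexity of sparse multireference alignment and single-particle cryo-electron microscopy. \emph{SIAM J. Math. Data Sci.}, 6, 2024.

\bibitem{btd} T.~Br\"ocker and T.~tom Dieck. \emph{Representations of Compact Lie Groups}. Springer, 1985.

\bibitem{cm} O.~Capp\'e and E.~Moulines. On-line expectation-maximization algorithm for latent data models. \emph{J. R. Stat. Soc. B}, 71, 2009.

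\bibitem{chen} Y.~Chen, D.~Song, X.~Xi and Y.~Zhang. Local minima structures in Gaussian mixture models. \emph{IEEE Trans. Inform. Theory}, 70, 2024.

\bibitem{dtz} C.~Daskalakis, C.~Tzamos and M.~Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. In \emph{COLT}, 2017.

\bibitem{davis} C.~Davis. All convex invariant functions of Hermitian matrices. \emph{Arch. Math.}, 8, 1957.

\bibitem{dlr} A.~P. Dempster, N.~M. Laird and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B}, 39, 1977.

\bibitem{dkpw} I.~L. Dryden, A.~Kume, P.~J. Paine and A.~T.~A. Wood. Regression modeling for size-and-shape data based on a Gaussian model for landmarks. \emph{J. Amer. Statist. Assoc.}, 116, 2021.

\bibitem{flswx} Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang and S.~Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. \emph{Ann. Statist.}, 52, 2024.

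\bibitem{fsww} Z.~Fan, Y.~Sun, T.~Wang and Y.~Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. \emph{Comm. Pure Appl. Math.}, 76, 2023.

\bibitem{fk} J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

\bibitem{forrester} P.~J. Forrester. Exact results and universal asymptotics in the Laguerre random matrix ensemble. \emph{J. Math. Phys.}, 35, 1994.

\bibitem{univariate} Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

\bibitem{jj} T.~S. Jaakkola and M.~I. Jordan. Bayesian parameter estimation via variational methods. \emph{Stat. Comput.}, 10, 2000.

\bibitem{james} A.~T. James. Distributions of matrix variates and latent roots derived from normal samples. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem{jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright and M.~I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. In \emph{NeurIPS}, 2016.

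\bibitem{kaneko} J.~Kaneko. Selberg integrals and hypergeometric functions associated with Jack polynomials. \emph{SIAM J. Math. Anal.}, 24, 1993.

\bibitem{kb} A.~Katsevich and A.~S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. \emph{Comm. Pure Appl. Math.}, 76, 2023.

\bibitem{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.

\bibitem{ling} S.~Ling. Near-optimal bounds for generalized orthogonal Procrustes problem via generalized power method. \emph{Appl. Comput. Harmon. Anal.}, 66, 2023.

\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 18, 1990.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.

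\bibitem{psb} T.~Pumir, A.~Singer and N.~Boumal. The generalized orthogonal Procrustes problem in the high noise regime. \emph{Inf. Inference}, 10, 2021.

\bibitem{rosler} M.~R\"osler. Bessel convolutions on matrix cones. \emph{Compos. Math.}, 143, 2007.

\bibitem{scheres} S.~H.~W. Scheres. RELION: implementation of a Bayesian approach to cryo-EM structure determination. \emph{J. Struct. Biol.}, 180, 2012.

\bibitem{sigworth} F.~J. Sigworth. A maximum-likelihood approach to single-particle image refinement. \emph{J. Struct. Biol.}, 122, 1998.

\bibitem{truong} L.~V. Truong. Asymptotic signal subspace recovery in softmax attention models. arXiv:2606.22406, 2026.

\bibitem{wz} Y.~Wu and H.~H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. \emph{Math. Stat. Learn.}, 4, 2021.

\bibitem{xhm} J.~Xu, D.~Hsu and A.~Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. In \emph{NeurIPS}, 2016.

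\end{thebibliography}

\end{document}
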